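# Random domain decomposition with vanishing overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch descent applied to a partition of unity gives a domain decomposition method for parabolic problems. We ask how fast the overlap may shrink with the time step, and what the method computes when it shrinks too fast. For cubes of side $h$, overlap $\delta$ and step $\varepsilon$, the threshold is $\varepsilon\sim h\delta$. Smaller steps give convergence for obstacle problems of $p$-Laplace type, with no regularity assumption on the solution. At the threshold the method converges to a different semiflow. Fixed interfaces become semipermeable membranes, and when the subdomains shrink, with $\delta=o(h)$, the energy density is replaced by its Moreau envelope. Both limits are explicit and depend on the order in which the batches are visited. For the heat equation we prove that the mean-square error has exact order $\varepsilon+(\varepsilon/h\delta)^2$ when $\varepsilon\le h\delta$.

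## 1. Introduction

Domain decomposition splittings advance a parabolic equation by solving on one group of subdomains at a time, without inner iterations. Neighbouring subdomains communicate only through their overlap. Since the overlap duplicates work, one would like it to be thin.

Domínguez Corella and Hernández [6] study a randomized method of this kind for the parabolic obstacle problem, as an instance of their mini-batch minimizing movement. Their error bound contains the term $\varepsilon\int\Lambda(u)\,dt$, where $\Lambda$ is the variance of the sampled subgradient. For a decomposition into cubes of side $h$ with overlap $\delta$, this variance can be as large as $1/(h\delta)$. The bound therefore says nothing once $\varepsilon\sim h\delta$. Does the method fail at that scale, and if so, what does it converge to?

We show that it fails in a precise way. A thin overlap takes the value of whichever adjacent subdomain was updated last. Each round trip between the two sides carries the mass $\delta[u]$ per unit area across the interface, where $[u]$ is the jump. If round trips occur at rate $\nu/\varepsilon$, the interface behaves as a membrane of permeability $\nu\delta/\varepsilon$. This law is linear even when the equation is not. Membranes spaced a distance $h$ apart act in series with the original diffusion, which produces a Moreau envelope with parameter $\nu h\delta/\varepsilon$.

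For the heat equation we also find the exact order of the error. The random fluctuations contribute $O(\varepsilon)$ to the mean-square error, however large $\Lambda$ is. The quantity $\varepsilon/(h\delta)$ measures the bias, and so enters squared.

We now describe earlier work. Splittings based on a partition of unity were studied by Mathew, Polyakov, Russo and Wang [13] and by Hansen and Henningsson [10]. Eisenmann and Hansen [8] proved convergence for degenerate equations, and Eisenmann and Stillfjord [9] introduced and analysed the randomized method. Hernández [11] treats a non-overlapping variant on metric graphs. The convergence theorems in [6, 8, 9, 10, 11] keep the decomposition fixed. For deterministic linear schemes, it is known from upper bounds and experiments that accuracy deteriorates with the overlap and the subdomain size [1, 13, 16, 17]. To our knowledge, neither the limit equations nor the two-sided estimate below have appeared.

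Convergence of a conditionally consistent scheme to a different equation is familiar from the Du Fort–Frankel method [7]. Membrane conditions classically arise from thin layers of high resistivity [15], and their homogenization is studied in [2]. Here the resistance is created by the time stepping alone. Our convergence criterion ends with Bénilan's doubling argument [3]. The linear estimates use the comparison of inverse operators, as in [4, 14], and a martingale expansion of random products, as in [12].

Section 2 states the results. Section 3 identifies the limits, and Section 4 proves the error estimate.

## 2. Formulation of the problem and main results

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $H=L^2(\Omega)$, with norm $\|\cdot\|$. Fix $1<p<\infty$, put $q=\min\{p,2\}$, and let $W:\mathbb R^d\to[0,\infty)$ be convex with
$$W(0)=0,\qquad c|\xi|^p-C\le W(\xi)\le C(1+|\xi|^p).$$
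Let $f\in H$ and $V=W_0^{1,p}(\Omega)\cap H$. The obstacle is either $\psi\equiv-\infty$ or a function $\psi\in W^{1,p}(\Omega)\cap H$ with $\psi^+\in V$. Put $K=\{v\in H:v\ge\psi\}$. Functionals are $+\infty$ outside their stated domains. The equation to be solved is
$$\dot u+\partial E(u)\ni f,\qquad u(0)=u_0\in K,\tag{2.1}$$
with $E=E_\infty$, where $E_\infty(v)=\int_\Omega W(\nabla v)$ on $V\cap K$. The obstacle problem of [6] corresponds to $W(\xi)=|\xi|^2/2$.

Fix positive weights $\pi_1,\dots,\pi_m$ with sum one. Let $\chi_1,\dots,\chi_m$ be nonnegative Lipschitz functions on $\overline\Omega$ with sum one, one for each batch. **They may depend on $\varepsilon$.** Put $U_j=\{x\in\Omega:\chi_j(x)>0\}$, and let $O$ be the set of points lying in at least two of the $U_j$.

Let $V_j$ consist of the $v\in H$ such that $\zeta v\in W_0^{1,p}(\Omega)$ for every Lipschitz $\zeta$ with compact support in $\{x\in\overline\Omega:\chi_j(x)>0\}$, and such that $\int_{U_j}\chi_j|\nabla v|^p<\infty$. On $V_j\cap K$ define
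$$E_j(v)=\frac1{\pi_j}\int_{U_j}\chi_jW(\nabla v),\qquad \Phi_j(v)=E_j(v)-\frac1{\pi_j}\langle\chi_jf,v\rangle .$$
These functionals are proper, convex and lower semicontinuous, and $\sum_j\pi_jE_j=E_\infty$. As in [8, 9], weighted spaces are used to obtain lower semicontinuity.

Given batches $j_1,j_2,\dots$, the mini-batch minimizing movement is
$$w_0=u_0,\qquad w_k=\operatorname*{argmin}_{w\in H}\Big\{\Phi_{j_k}(w)+\frac1{2\varepsilon}\|w-w_{k-1}\|^2\Big\}.\tag{2.2}$$
We have $w_k=w_{k-1}$ outside $U_{j_k}$. Put $t_k=k\varepsilon$ and $w_\varepsilon(t)=w_{\lfloor t/\varepsilon\rfloor}$. We say that the scheme *converges to the semiflow of $E$* if, for all $u_0\in K$ and $T>0$,
$$\sup_{t\le T}\|w_\varepsilon(t)-u(t)\|\to0\quad\text{as }\varepsilon\to0,$$
where $u$ solves (2.1).

### 2.1. Batch sequences

Consider a word $a=(a_1,\dots,a_L)$ with letters in $\{1,\dots,m\}$. Let $n_j$ count the occurrences of $j$. For $i\ne l$, delete all letters other than $i$ and $l$, and let $n_{il}$ count the changes of letter in what remains. Given positive numbers $\nu_{il}=\nu_{li}$, call the word *$r$-typical* if
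$$\Big|\frac{n_j}{\pi_jL}-1\Big|\le r,\qquad \Big|\frac{n_{il}}{2\nu_{il}L}-1\Big|\le r\qquad\text{for all }j\text{ and all }i\neq l.$$
The sequence $(j_k)$ is *regular* if, for every $r>0$, there are arbitrarily large $L$ for which the blocks $(j_{nL+1},\dots,j_{nL+L})$ that are not $r$-typical have upper density at most $r$.

By the law of large numbers, the following sequences are almost surely regular.

| Batch order | $\pi_j$ | $\nu_{il}$ |
|---|---|---|
| independent sampling | arbitrary | $\pi_i\pi_l/(\pi_i+\pi_l)$ |
| a new uniform permutation in each sweep | $1/m$ | $3/(4m)$ |
| cyclic sweeps | $1/m$ | $1/m$ |

In Theorems 2.1–2.3 the sequence is regular. For the random examples, convergence thus holds almost surely. It also holds in mean square, by the deterministic bound in Lemma 3.1.

### 2.2. Convergence

The first result needs no assumption on the geometry of the decomposition.

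**Theorem 2.1.** *If $\varepsilon\sum_j\|\nabla\chi_j\|^2\to0$, the scheme converges to the semiflow of $E_\infty$.*

*Proof.* This follows from Proposition 3.2 and Lemma 3.3. ∎

### 2.3. Fixed subdomains

Let $\Omega_1,\dots,\Omega_m$ be disjoint Lipschitz open subsets of $\Omega$ whose closures cover $\overline\Omega$. Put $\Gamma_{il}=\Omega\cap\partial\Omega_i\cap\partial\Omega_l$ and $\Gamma=\bigcup_{i<l}\Gamma_{il}$. Assume that, near $\mathcal H^{d-1}$-almost every one of its points, $\Gamma$ is a $C^1$ graph separating two of the subdomains.

The partition of unity *has overlap $\delta=\delta(\varepsilon)\to0$* if the following hold, with constants independent of $\varepsilon$.

- **(P1)** $\operatorname{dist}(x,\Omega_j)\le C\delta$ on $U_j$.
- **(P2)** For each $\theta\in(0,1)$ there is $c_\theta>0$ such that $\chi_j(x)\ge c_\theta$ whenever $\operatorname{dist}(x,\Omega_j)\le\theta\delta/2$.
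- **(P3)** $|O|\le\delta\,\mathcal H^{d-1}(\Gamma)+o(\delta)$.

For a polyhedral partition of a convex polytope, one may normalize the functions $(\delta/2-\operatorname{dist}(\cdot,\Omega_j))^+$. The partition in Section 2.4, with $h$ fixed, is another example.

Let $X$ be the space of $v\in H$ whose restriction to each $\Omega_j$ lies in the closure of $C_c^\infty(\Omega)|_{\Omega_j}$ in $W^{1,p}(\Omega_j)$. Write $[v]$ for the jump of the traces across $\Gamma$.

**Theorem 2.2.** *Suppose that $\delta/\varepsilon\to\kappa\in[0,\infty)$. Then the scheme converges to the semiflow of*
$$E(v)=\sum_j\int_{\Omega_j}W(\nabla v)+\frac\kappa2\sum_{i<l}\nu_{il}\int_{\Gamma_{il}}[v]^2\,d\mathcal H^{d-1},\qquad v\in X\cap K.\tag{2.3}$$
*For $\kappa=0$ the second sum is omitted.*

*Proof.* This follows from Proposition 3.2 and Lemma 3.4. ∎

If $|\nabla\chi_j|\le C/\delta$, as in both examples, the remaining case $\delta/\varepsilon\to\infty$ is covered by Theorem 2.1.

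For smooth $W$ and no obstacle, (2.3) imposes the transmission condition
$$DW(\nabla u)\cdot n=\kappa\nu_{il}\,(u|_{\Omega_l}-u|_{\Omega_i})\quad\text{on both sides of }\Gamma_{il},$$
where $n$ points into $\Omega_l$. The permeability does not depend on $W$, on the obstacle, or on the profile of the $\chi_j$. With equal weights, the permeabilities for independent, reshuffled and cyclic batches are in the ratio $2:3:4$. For $\kappa=0$ the subdomains decouple.

### 2.4. Many subdomains

Let $\Omega=(0,1)^d$, let $h=1/N$ with $N\ge2$, and let $0<\delta\le h$. Let $\vartheta_0,\dots,\vartheta_{N-1}$ be the piecewise linear partition of unity on $[0,1]$ obtained from the indicators of $(nh,(n+1)h)$ by interpolating linearly over an interval of length $\delta$ centred at each interior node.

For $\alpha\in\{0,\dots,N-1\}^d$ put $\chi_\alpha(x)=\prod_i\vartheta_{\alpha_i}(x_i)$, and let $c_\alpha$ be the centre of the corresponding cube. The $m=2^d$ batches are the classes of $\alpha$ modulo $2$. Set $\chi_j=\sum_{\alpha\in j}\chi_\alpha$, and let $\Omega_j$ be the union of the cubes of batch $j$. Up to scaling, the experiment in [6] has $d=N=2$. We have
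$$|O|\le d\,\delta/h,\qquad |\nabla\chi_j|\le C\delta^{-1}\mathbf 1_O .\tag{2.4}$$
Theorem 2.1 therefore applies whenever $\varepsilon=o(h\delta)$.

**Theorem 2.3.** *Suppose that $h\to0$, $\delta/h\to0$ and $h\delta/\varepsilon\to\kappa\in[0,\infty)$. Assume that $\nu_{il}=\nu$ for all batches sharing a face, and put $\lambda=\kappa\nu$. If $\lambda>0$, the scheme converges to the semiflow of*
$$E(v)=\int_\Omega W_\lambda(\nabla v),\quad v\in W_0^{1,q}(\Omega)\cap K,\qquad W_\lambda(\xi)=\min_{\zeta\in\mathbb R^d}\Big\{W(\xi-\zeta)+\frac\lambda2|\zeta|^2\Big\}.$$
*If $\lambda=0$, it converges to the semiflow of the functional $E=0$ on $K$.*

*Proof.* This follows from Proposition 3.2 and Lemma 3.5. ∎

For the heat equation with independent uniform sampling, the limiting diffusivity is $\kappa/(\kappa+2^{d+1})$ instead of $1$. For the $p$-Laplacian with $p>2$, the limiting energy has only quadratic growth.

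### 2.5. The exact error for the heat equation

Keep the cubic decomposition. Take $W(\xi)=|\xi|^2/2$, $f=0$, no obstacle, and independent uniform batches. Here $w_k$ may denote either (2.2) or the value at $t_k$ of the mini-batch descent flow of [6], which solves $\dot v\in-\partial\Phi_{j_k}(v)$ on $(t_{k-1},t_k)$. With $u$ the solution of the heat equation, put
$$\mathcal E(u_0)=\varepsilon\sum_{k\ge0}\mathbb E\|w_k-u(t_k)\|^2,\qquad \rho=\frac{\varepsilon}{h\delta}.$$

**Theorem 2.4.** *There are $c,C,\varepsilon_0>0$, depending only on $d$, such that for all $\varepsilon\le\varepsilon_0$, $N\ge2$ and $0<\delta\le h$,*
$$c\big(\varepsilon+\min\{1,\rho^2\}\big)\le\sup_{u_0\in H_0^1,\ \|\nabla u_0\|\le1}\mathcal E(u_0)\le C(\varepsilon+\rho^2).$$
*Moreover, for any choice of $h(\varepsilon)$ and $\delta(\varepsilon)$, the scheme (2.2) converges almost surely to the heat semiflow if and only if $\rho\to0$.*

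*Proof.* This follows from Propositions 4.2 and 4.3 and Theorem 2.1. ∎

The variance term in [6] is bounded by a multiple of $\rho$. Theorem 2.4 shows that the optimal order $\varepsilon$ in fact persists exactly as long as $h\delta\gtrsim\sqrt\varepsilon$.

Theorems 2.1–2.3 are proved only for the minimizing movement. In the regime $\delta\sim h\sim\sqrt\varepsilon$, Theorem 2.4 shows that convergence fails, but we do not identify the limit.

## 3. Identification of the limits

### 3.1. A convergence criterion

A *test family* consists of functions $z_j\in V_j\cap K$, which may depend on $\varepsilon$. Let $\bar z(x)$ be the arithmetic mean of the values $z_j(x)$ over those $j$ with $x\in U_j$. Put $b_j=\mathbf 1_{U_j}(z_j-\bar z)$, which vanishes outside $O$. We require that $E_j(z_j)+\varepsilon^{-1}\|b_j\|^2$ be bounded and that $\bar z$ converge in $H$. Its limit is the *limit of the family*.

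A *chain* for a word $a$ is a list $y_0,\dots,y_L\in K$ such that $y_k\in V_{a_k}$ and $D_k=y_k-y_{k-1}$ vanishes outside $U_{a_k}$, for $1\le k\le L$. Define
$$R_k=E_{a_k}(y_k)-E_{a_k}(z_{a_k})+I_k,\qquad I_k=\frac1\varepsilon\int_\Omega\Big(\frac12D_k^2-D_kb_{a_k}\Big).$$
The integrand of $I_k$ is at least $-b_{a_k}^2/2$. Young's inequality also gives
$$R_k\ge E_{a_k}(y_k)+\frac1{4\varepsilon}\|D_k\|^2-C_*,\tag{3.1}$$
where $C_*$ depends only on the test family.

A sequence of chains for a fixed word, indexed by $\varepsilon\to0$, is *bounded* if $\|y_0\|$, $E_{a_k}(y_k)$ and $\varepsilon^{-1}\|D_k\|^2$ are bounded. In that case $\|y_k-y_0\|=O(\sqrt\varepsilon)$.

**Lemma 3.1.** *The iterates (2.2) form a chain, and with $j=j_k$,*
$$\tfrac12\|w_k-\bar z\|^2-\tfrac12\|w_{k-1}-\bar z\|^2\le\varepsilon\big(-R_k+\pi_j^{-1}\langle\chi_jf,w_k-z_j\rangle\big).\tag{3.2}$$
*For $t_k\le T$, the norms $\|w_k\|$ are bounded independently of small $\varepsilon$ and of the batch sequence.*

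*Proof.* Since $-D_k/\varepsilon\in\partial\Phi_j(w_k)$, we have
$$\langle D_k,w_k-z_j\rangle\le\varepsilon\big(\Phi_j(z_j)-\Phi_j(w_k)\big).$$
Since $D_k$ vanishes outside $U_j$,
$$\langle D_k,w_k-z_j\rangle+\langle D_k,b_j\rangle=\langle D_k,w_k-\bar z\rangle=\tfrac12\|w_k-\bar z\|^2-\tfrac12\|w_{k-1}-\bar z\|^2+\tfrac12\|D_k\|^2.$$
This proves (3.2). For the bound, take all $z_j=\psi^+$ and use (3.1) and the discrete Grönwall inequality. ∎

**Proposition 3.2.** *Let $E:H\to[0,\infty]$ be convex and lower semicontinuous, with $\overline{\operatorname{dom}E}=K$. Assume the following.*

**(H)** *For every $z\in\operatorname{dom}E$ and $\eta\in(0,1)$, there are a test family with limit within distance $\eta$ of $z$ and a constant $C_\eta$ such that*
$$\liminf_{\varepsilon\to0}\frac1L\sum_{k=1}^LR_k\ge(1-r)E(y)-(1+r)(E(z)+\eta)-\frac{C_\eta}L\tag{3.3}$$
*for every $r\in(0,1)$, every $r$-typical word, and every bounded sequence of chains for that word with $y_0\rightharpoonup y$ in $H$.*

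*Then the scheme converges to the semiflow of $E$.*

*Proof.* Put $F=E-\langle f,\cdot\rangle$ and fix $T$.

*Step 1.* We show that, whenever $g\in\partial F(z)$,
$$\omega_\varepsilon(z,g):=\sup_{0\le t\le t'\le T}\Big\{\tfrac12\|w_\varepsilon(t')-z\|^2-\tfrac12\|w_\varepsilon(t)-z\|^2+\int_t^{t'}\langle g,w_\varepsilon-z\rangle\Big\}\longrightarrow0.\tag{3.4}$$
Fix $\eta$ and the corresponding test family. In this step $C$ is independent of $\eta$. For $j=j_k$ set
$$Q_k=-R_k+\pi_j^{-1}\langle\chi_jf,w_k-z_j\rangle+\langle g,w_{k-1}-z\rangle .$$
By (3.1), $Q_k\le C'$ for $t_k\le T$, where $C'\ge1$ may depend on the test family. Choose $r=\eta/C'$, and then $L\ge C_\eta/\eta$ as in the definition of regularity.

We claim that, for small $\varepsilon$, the mean of $Q_k$ over each $r$-typical block in $[0,T]$ is at most $C\eta$. Otherwise there is a sequence of violating blocks, which we may assume to carry the same word. By (3.1) they form a bounded sequence of chains, and we may assume $y_0\rightharpoonup y$. Since
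$$\Big|\sum_j\frac{n_j}{\pi_jL}\chi_j-1\Big|\le r,$$
inequality (3.3) bounds the upper limit of the means by
$$-(1-r)E(y)+(1+r)E(z)+\langle f+g,y-z\rangle+C\eta .$$
As $f+g\in\partial E(z)$, this is at most $C\eta$ after enlarging $C$. The resulting constant does not depend on the blocks, so any larger constant proves the claim.

Now sum (3.2) between $t$ and $t'$. Typical blocks contribute at most $CT\eta$. The other complete blocks contribute at most $C'T(r+o(1))$, and incomplete blocks contribute $o(1)$. Replacing $\bar z$ by $z$ costs $C\eta+o(1)$. Since $\eta$ is arbitrary and $\omega_\varepsilon\ge0$, (3.4) follows.

*Step 2.* Both the scheme and the semiflow are nonexpansive, so we may assume $u_0\in\operatorname{dom}\partial F$. By [5, Theorem 3.1], $u$ is then Lipschitz, the minimal subgradient $g(s)\in\partial F(u(s))$ exists for all $s$ and is bounded, and $\dot u=-g$ almost everywhere.

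Put $\omega_\varepsilon(s)=\omega_\varepsilon(u(s),g(s))$. These functions are uniformly bounded and tend to zero pointwise. The function $\varphi(t,s)=\frac12\|w_\varepsilon(t)-u(s)\|^2$ satisfies $\partial_s\varphi=\langle g(s),w_\varepsilon(t)-u(s)\rangle$. Hence, for fixed $\tau>0$, the Lipschitz function $\Psi(s)=\int_s^{s+\tau}\varphi(t,s)\,dt$ satisfies
$$\Psi'(s)\le\omega_\varepsilon(s)\quad\text{a.e. in }(0,T-\tau).$$
Also $\varphi(t,0)\le C\tau+\omega_\varepsilon(0)$ for $t\le\tau$. Dominated convergence gives $\sup_s\Psi(s)\le C\tau^2+o(1)$.

For $s\in\tau\mathbb N_0$ and $t'\in[s+\tau,s+2\tau]\cap[0,T]$, average the inequality defining $\omega_\varepsilon(s)$ over $t\in[s,s+\tau]$. This gives
$$\varphi(t',s)\le\Psi(s)/\tau+C\tau+\omega_\varepsilon(s).$$
Only finitely many $s$ occur, and $u$ is Lipschitz. Thus $\limsup_\varepsilon\sup_{t\le T}\|w_\varepsilon(t)-u(t)\|^2\le C\tau$. Let $\tau\to0$. ∎

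Each limit functional of Section 2 is convex and lower semicontinuous. For (2.3), use compactness of the trace and Fatou's lemma. For $W_\lambda$ with $\lambda>0$, note that it is convex with $q$-growth. Each domain contains the functions $\max\{\psi,\phi\}$ with $\phi\in C_c^\infty(\Omega)$, which are dense in $K$.

It remains to verify (H), and in doing so we may pass to subsequences. The weak limit $y$ always lies in $K$. We write $y^j$ for an element of least energy $E_j$ among the $y_k$ with $a_k=j$.

### 3.2. Small steps

Using the cutoffs $(\chi_j-s)^+$ and letting $s\downarrow0$, we obtain
$$\chi_jv\in W_0^{1,q}(\Omega),\qquad\nabla(\chi_jv)=\chi_j\nabla v+v\nabla\chi_j\qquad(v\in V_j).\tag{3.5}$$

**Lemma 3.3.** *Under the assumption of Theorem 2.1, $E_\infty$ satisfies (H).*

*Proof.* Take $z_j=z$, so that $b_j=0$. Put $G=\sum_j\chi_j\nabla y^j$. By convexity,
$$\frac1L\sum_kR_k\ge(1-r)\int W(G)-(1+r)E_\infty(z).$$
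In particular $G$ is bounded in $L^p$. The function $Y=\sum_j\chi_jy^j$ converges weakly to $y$, and
$$\nabla Y=G+\sum_j(y^j-y_0)\nabla\chi_j .$$
The last sum has $L^1$ norm at most $C\sqrt\varepsilon\sum_j\|\nabla\chi_j\|\to0$. By (3.5), this identity holds on $\mathbb R^d$ after extension by zero. Hence $y\in V$ and $G\rightharpoonup\nabla y$ in $L^p$. Weak lower semicontinuity gives (3.3). ∎

### 3.3. Membranes

**Lemma 3.4.** *Under the assumptions of Theorem 2.2, the functional (2.3) satisfies (H).*

*Proof.* *The test family.* Let $T_M$ be truncation to $[-M,M]$. As $M\to\infty$, the functions $z^M=\psi^++T_M(z-\psi^+)\in K$ converge to $z$ in $H$ and in each $W^{1,p}(\Omega_j)$. They satisfy $|[z^M]|\le|[z]|$.

Choose $\phi_j\in C_c^\infty(\Omega)$ approximating $z-\psi^+$ in $W^{1,p}(\Omega_j)$, and set
$$z_j=\max\{\psi,\psi^++T_M\phi_j\}\in V\cap K,\qquad z'=\sum_j\mathbf 1_{\Omega_j}z_j .$$
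Then $|z_j-\psi^+|\le M$. For fixed $M$, the function $z'$ approximates $z^M$ in $H$ and in each $W^{1,p}(\Omega_j)$. Its jumps are bounded by $2M$, so they approximate those of $z^M$ in $L^2(\Gamma)$. We can therefore arrange that
$$\|z'-z\|\le\eta,\qquad E(z')\le E(z)+\eta.$$
Since $|b_j|\le2M\mathbf 1_O$ and $|O|\le C\delta\le C\varepsilon$, this is a test family with limit $z'$. Moreover $\pi_jE_j(z_j)\to\int_{\Omega_j}W(\nabla z')$.

*The bulk terms.* Let $a_k=j$. By (P2), $y_k$ is bounded in $W^{1,p}(\Omega_j)$ and agrees there with an element of $W_0^{1,p}(\Omega)$. Thus $y\in X$, and the traces of $y_k$ from $\Omega_j$ converge in $L^p$ to those of $y$. Since $\chi_j=1$ on $\Omega_j\setminus O$ and $|O|\to0$,
$$\liminf\pi_jE_j(y_k)\ge\int_{\Omega_j}W(\nabla y).$$
If $\kappa=0$, then $I_k\ge-2M^2|O|/\varepsilon\to0$ and the proof is complete. Assume from now on that $\kappa>0$.

*The interface terms.* Fix $\theta<1$ and finitely many disjoint compact sets $\Sigma\subset\Gamma$, each lying in a $C^1$ chart $x_d=\gamma(x')$ that separates two subdomains $\Omega_i,\Omega_l$. Attach to each $\Sigma$ the strip
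$$S=\Big\{\big(x',\,\gamma(x')+s\delta\sqrt{1+|\nabla\gamma(x')|^2}\big):(x',\gamma(x'))\in\Sigma,\ |s|<\theta/2\Big\}.$$
On $S$ we have $dx=\delta\,ds\,d\mathcal H^{d-1}$. For small $\delta$ the strips are disjoint. By (P1), $S$ meets only $U_i$ and $U_l$. By (P2), applied with a constant between $\theta$ and $1$, both $\chi_i$ and $\chi_l$ are bounded below on $S$.

Regard functions on $S$ as functions on $\Sigma\times(-\theta/2,\theta/2)$. If $v\in V_i$ and $\int\chi_i|\nabla v|^p\le C$, integration along vertical segments shows that $v$ differs from its trace from $\Omega_i$ by $O(\delta^{1-1/p})$ in $L^p$. The same holds for $l$. We apply this to the $y_k$ and to $z_i,z_l$.

If $a_k\notin\{i,l\}$, then $D_k=0$ on $S$. Suppose that $a_k=l$, and let $k'<k$ be the last index with $a_{k'}\in\{i,l\}$. Then $y_{k-1}=y_{k'}$ on $S$. Orient jumps from $i$ to $l$, so that $b_l=(z_l-z_i)/2\to[z']/2$ in measure. There are three cases.

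- If $a_{k'}=i$, then $D_k\to[y]$ in measure. The integrand of $I_k$ is bounded below, so by Fatou's lemma the contribution of $S$ to $I_k$ has lower limit at least
$$\frac{\kappa\theta}2\int_\Sigma\big([y]^2-[y][z']\big)\ge\frac{\kappa\theta}4\int_\Sigma\big([y]^2-[z']^2\big).$$
- If $a_{k'}=l$, then $D_k\to0$ in measure, and the lower limit is nonnegative.
- If $k'$ does not exist, the lower limit is at least $-2M^2\kappa\,\mathcal H^{d-1}(\Sigma)$. This happens once for each pair $\{i,l\}$.

By (P3), the complement of the strips contributes at least
$$-2M^2\kappa\Big(\mathcal H^{d-1}(\Gamma)-\theta\sum_\Sigma\mathcal H^{d-1}(\Sigma)\Big)-o(1)$$
to each $I_k$. Sum over $k$, let $\theta\to1$, and let the sets $\Sigma$ exhaust $\Gamma$ in measure. We obtain
$$\liminf\sum_kI_k\ge\frac\kappa4\sum_{i<l}n_{il}\int_{\Gamma_{il}}\big([y]^2-[z']^2\big)-C_\eta .$$
Together with the bulk terms and typicality, this is (3.3). ∎

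### 3.4. The Moreau envelope

**Lemma 3.5.** *Under the assumptions of Theorem 2.3, its limit functional satisfies (H).*

*Proof.* *The test family.* There are $z'\in V\cap K$ and $\zeta\in C_c^\infty(\Omega;\mathbb R^d)$ such that $\|z'-z\|\le\eta$ and
$$\int W(\nabla z'-\zeta)+\frac\lambda2\int|\zeta|^2\le E(z)+\eta .\tag{3.6}$$
For $\lambda>0$, take $z'=\max\{\psi,\phi\}$ with $\phi\in C_c^\infty(\Omega)$ close to $z$ in $W^{1,q}\cap H$. The pointwise minimizer in $W_\lambda(\nabla z')$ lies in $L^p\cap L^2$, and we approximate it in that space. For $\lambda=0$, take $\phi$ close to $z$ in $H$ and $\zeta$ close to $\nabla z'$ in $L^p$.

Choose $\beta\in C_c^\infty(\Omega)$ with $\beta\ge\sqrt d\,|\zeta|$. Define
$$z_j=z'+\zeta\cdot(c_\alpha-x)+h\beta\quad\text{on }\{\chi_\alpha>0\},\ \alpha\in j,$$
and $z_j=z'$ outside $U_j$. Then
$$z'\le z_j\le z'+Ch,\qquad |b_j|\le Ch\mathbf 1_O,\qquad \nabla z_j=\nabla z'-\zeta+O(h)\ \text{ on }U_j.$$
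By (2.4), $\varepsilon^{-1}\|b_j\|^2\le Ch\delta/\varepsilon$. So this is a test family with limit $z'$, and $\sum_j\pi_jE_j(z_j)\to\int W(\nabla z'-\zeta)$.

If $\kappa=0$, then $I_k\ge-o(1)$ and $E(y)=0$, so (3.3) follows. Assume from now on that $\kappa>0$. Then $\sqrt\varepsilon=o(h)$.

*Decomposition of the gradient.* Put $\hat y=\sum_j\mathbf 1_{\Omega_j}y^j$, and let $G$ be its gradient taken cube by cube. Since $\chi_j\ge2^{-d}$ on $\Omega_j$, we may assume $G\rightharpoonup G_0$ in $L^p$. As $|O|\to0$,
$$\liminf\sum_j\pi_jE_j(y^j)\ge\int W(G_0).\tag{3.7}$$
Extend $y$ and $G_0$ by zero, and define the distribution $J=\nabla y-G_0$ on $\mathbb R^d$.

For a coordinate vector $e$, let $Z_e$ be the set of points whose other coordinates all lie at distance greater than $\delta/2$ from the interior nodes. Then $|\Omega\setminus Z_e|\to0$. Let $\Gamma_e$ be the part in $Z_e$ of the interior faces normal to $e$, with jumps oriented along $e$. For $\phi\in C_c^\infty(\mathbb R^d)$, integration by parts along lines parallel to $e$ gives
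$$\int_{\Gamma_e}[\hat y]\,\phi=-\int_{Z_e}\big(\hat y\,\partial_e\phi+(G\cdot e)\phi\big)\longrightarrow\langle J\cdot e,\phi\rangle .\tag{3.8}$$

*Values in the overlap.* Fix $\theta<1$. Put $S_e=\{x+se:x\in\Gamma_e,\ |s|<\theta\delta/2\}$ and $\mu=(h/\delta)\,dx$. Then $\mu|_{S_e}$ converges weakly to $\theta\,dx$ on $\overline\Omega$, and
$$\mu\Big(O\setminus\bigcup_eS_e\Big)\le d(1-\theta)+o(1).\tag{3.9}$$
Each component of $S_e$ meets exactly two of the $U_j$, whose weights are at least $(1-\theta)/2$ there. We extend traces to $S_e$ as constants along $e$.

For $a_k=j$ we claim that
$$\frac1\delta\int_{S_e\cap U_j}\big|y_k-\operatorname{tr}_{\Omega_j}y^j\big|\longrightarrow0.\tag{3.10}$$
With $\operatorname{tr}_{\Omega_j}y_k$ in place of $\operatorname{tr}_{\Omega_j}y^j$, the expression is at most $\int_{S_e\cap U_j}|\nabla y_k|\le C|O|^{1-1/p}\to0$. For $v=y_k-y^j$ and $s\in(0,1)$, the one-dimensional trace inequality on layers of width $sh$ gives
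$$\int_{\partial\Omega_j}|v|\le\frac C{sh}\|v\|_{L^1}+Cs^{1-1/p}\|\nabla v\|_{L^p(\Omega_j)}.\tag{3.11}$$
Since $\|v\|=O(\sqrt\varepsilon)=o(h)$, letting first $\varepsilon\to0$ and then $s\to0$ proves (3.10).

*The interface terms.* Let $S_{il}\subset S_e$ be the part lying between batches $i$ and $l$, and suppose $a_k\in\{i,l\}$. On each component, let $\sigma=1$ if the cube of batch $a_k$ lies on the side towards which $e$ points, and $\sigma=-1$ otherwise. Put $\tilde D_k=\sigma D_k/h$. By construction $\sigma b_{a_k}/h=\zeta\cdot e/2$, so the contribution of $S_{il}$ to $I_k$ is
$$\frac{h\delta}{2\varepsilon}\int_{S_{il}}\big(\tilde D_k^2-\tilde D_k\,\zeta\cdot e\big)\,d\mu .$$
As in Lemma 3.4, $y_{k-1}=y_{k'}$ on $S_{il}$, where $k'$ is the previous occurrence of $i$ or $l$.

If $a_{k'}=a_k$, then $\tilde D_k\to0$ in $L^1(\mu)$ by (3.10), and the contribution is at least $-o(1)$. If $a_{k'}\ne a_k$, then $\tilde D_k-[\hat y]/h\to0$ in $L^1(\mu)$, and the contribution is at least
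$$\frac{h\delta}{4\varepsilon}\int_{S_{il}}\big(\tilde D_k^2-(\zeta\cdot e)^2\big)\,d\mu .$$

For each pair, retain the term $\tilde D_k^2$ at exactly $n=\lceil2(1-r)\nu L\rceil$ changes of letter, and discard it at the others. In the retained terms use $\tilde D_k^2\ge2\tilde D_k\phi_e-\phi_e^2$, with arbitrary $\phi_e\in C_c^\infty(\mathbb R^d)$. The trace inequality gives $\int_{\Gamma_e}|[\hat y]|\le C/h$. Hence (3.8) implies
$$\int_{S_e}\frac{[\hat y]}h\,\phi_e\,d\mu=\theta\int_{\Gamma_e}[\hat y]\,\phi_e+O(\delta/h)\longrightarrow\theta\langle J\cdot e,\phi_e\rangle .$$

The steps for which $k'$ does not exist cost at most $C_\eta$ in total. By (3.9), the complement of the strips costs at most $C_\eta(1-\theta)+o(1)$ per step. Summing and letting $\theta\to1$, we obtain
$$\liminf\sum_kI_k\ge\frac{\kappa n}4\sum_e\Big(2\langle J\cdot e,\phi_e\rangle-\int_\Omega\phi_e^2\Big)-(1+r)L\frac\lambda2\int|\zeta|^2-C_\eta .$$
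The left side is finite. Taking the supremum over the $\phi_e$ shows that $J\in L^2$, and turns the sum over $e$ into $\int|J|^2$.

The zero extension of $y$ thus has gradient $G_0+J\in L^q$, so $y\in W_0^{1,q}(\Omega)$. Finally,
$$W(G_0)+\frac\lambda2|J|^2\ge W_\lambda(\nabla y).$$
Combining these facts with (3.6) and (3.7) gives (3.3). ∎

## 4. Bias and variance for the heat equation

We work in the setting of Section 2.5. Constants depend only on $d$. Note that $\varepsilon\le\rho$.

Let $A$ be the Dirichlet realization of $-\Delta$, and let $A_j=\partial\Phi_j$, a nonnegative self-adjoint operator. Then $w_k=P_{j_k}w_{k-1}$, where $P_j=(I+\varepsilon A_j)^{-1}$ or $P_j=e^{-\varepsilon A_j}$. Put
$$B_j=\frac{I-P_j}\varepsilon,\qquad B=\frac1m\sum_jB_j,\qquad P=I-\varepsilon B .$$
For both choices $0\le P_j\le I$, and in the sense of forms
$$A_j(I+\varepsilon A_j)^{-1}\le B_j\le A_j(I+\tfrac\varepsilon2A_j)^{-1}\le A_j .\tag{4.1}$$
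We also use the identity
$$\langle A_j(I+sA_j)^{-1}v,v\rangle=\min_y\big\{2\Phi_j(y)+s^{-1}\|v-y\|^2\big\}.\tag{4.2}$$
Since $\mathbb Ew_k=P^ku_0$, we have $\mathcal E=\mathcal B+\mathcal V$, where
$$\mathcal B=\varepsilon\sum_k\|P^ku_0-u(t_k)\|^2,\qquad\mathcal V=\varepsilon\sum_k\mathbb E\|w_k-P^ku_0\|^2 .$$

### 4.1. The upper bound

**Lemma 4.1.** *For $z\in D(A)$ we have $\varepsilon\|A_jz\|^2\le C\rho\|Az\|^2$. The operator $B$ is invertible, and*
$$A^{-1}\le B^{-1}\le A^{-1}+C\rho I.$$

*Proof.* On the cube, $\|z\|_{H^2}\le C\|Az\|$. By (3.5), $z\in D(A_j)$ and $A_jz=-m\operatorname{div}(\chi_j\nabla z)$. The one-dimensional Sobolev inequality on intervals of length $h$ gives
$$\int_O|\nabla z|^2\le C\frac\delta h\|z\|_{H^2}^2.$$
The first assertion follows from (2.4).

For all $v\in H$ and $y\in V_j$,
$$2\langle A_jz,v\rangle\le2\Phi_j(z)+2\Phi_j(y)+\varepsilon\|A_jz\|^2+\varepsilon^{-1}\|v-y\|^2 .$$
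Minimize over $y$, use (4.1) and (4.2), and average over $j$. With $g=Az$, this gives
$$2\langle g,v\rangle-\langle Bv,v\rangle\le\langle A^{-1}g,g\rangle+C\rho\|g\|^2\qquad(g,v\in H).$$
Taking $g$ to be a small multiple of $v$ shows that $B$ is invertible. Taking the supremum over $v$ gives the upper bound. The lower bound follows from $B\le A$. ∎

**Proposition 4.2.** *We have $\mathcal B\le C\rho^2\|\nabla u_0\|^2$ and $\mathcal V\le(m-1)\varepsilon\|u_0\|^2$.*

*Proof.* Write $u_k=u(t_k)$, and let $\bar u_k$ be the mean of $u$ over $[t_{k-1},t_k]$. Then $A^{-1}(u_k-u_{k-1})=-\varepsilon\bar u_k$. Hence $e_k=P^ku_0-u_k$ satisfies $e_0=0$ and
$$e_k=Pe_{k-1}+(I-P)r_k,\qquad r_k=\bar u_k-u_{k-1}-(B^{-1}-A^{-1})\frac{u_k-u_{k-1}}\varepsilon .$$
For $x\in[0,1]$, the sequence $((1-x)x^n)_{n\ge0}$ has sum at most one. The spectral theorem, Young's convolution inequality and Lemma 4.1 give
$$\mathcal B\le\varepsilon\sum_k\|r_k\|^2\le C\rho^2\int_0^\infty\|\dot u\|^2=\frac C2\rho^2\|\nabla u_0\|^2 .$$

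Next,
$$w_k-P^ku_0=\varepsilon\sum_{l=0}^{k-1}P^{k-1-l}(B-B_{j_{l+1}})w_l$$
is a sum of orthogonal martingale differences. Since $\sum_nP^{2n}=(\varepsilon B)^{-1}(I+P)^{-1}$, we obtain
$$\tfrac12\mathcal Q\le\mathcal V\le\mathcal Q,\qquad \mathcal Q=\varepsilon^2\sum_{l\ge0}\frac1m\sum_j\mathbb E\|B^{-1/2}(B_j-B)w_l\|^2 .\tag{4.3}$$
From $B_j\le mB$ we get $B_jB^{-1}B_j\le mB_j$. The average over $j$ in (4.3) is therefore at most $(m-1)\mathbb E\langle Bw_l,w_l\rangle$. Finally, $P_j^2\le P_j$ gives
$$\varepsilon\,\mathbb E\langle Bw_l,w_l\rangle\le\mathbb E\|w_l\|^2-\mathbb E\|w_{l+1}\|^2 ,$$
and the sum over $l$ telescopes. ∎

### 4.2. The lower bound

Let $\phi=\sin(2\pi x_1)\prod_{i\ge2}\sin(\pi x_i)$. It is an eigenfunction of $A$, with eigenvalue $\lambda_0=(d+3)\pi^2$.

**Proposition 4.3.** *For $u_0=\phi$ and $\varepsilon\le\varepsilon_0$, we have $\mathcal E\ge c(\varepsilon+\min\{1,\rho^2\})$. If $w_\varepsilon\to u$ almost surely and locally uniformly for this datum, then $\rho\to0$.*

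*Proof.* Put $y=(I+B)^{-1}\phi$ and $z=(I+A)^{-1}\phi=\phi/(1+\lambda_0)$. The weights $\beta_k=\varepsilon(1+\varepsilon)^{-k-1}$, $k\ge0$, are at most $\varepsilon$ and have sum one. They satisfy
$$y=\sum_k\beta_k\,\mathbb Ew_k,\qquad z=\sum_k\beta_ku(t_k)+O(\varepsilon).\tag{4.4}$$
In particular,
$$\|y-z\|\le\mathcal B^{1/2}+C\varepsilon\le C\rho .\tag{4.5}$$

*Step 1: the bias.* Put $\zeta=\sin^2(\pi x_1)\,\partial_1\phi$, which vanishes on $\partial\Omega$. On $\{\chi_\alpha>0\}$, for $\alpha\in j$, define $\xi_j=\zeta\,(c_{\alpha,1}-x_1)$. Let $\xi=\sum_j\chi_j\xi_j\in H_0^1(\Omega)$. On $U_j$ we have
$$|\xi_j|+|\nabla\xi_j|\le C,\qquad|\xi_j-\xi|\le Ch\mathbf 1_O.$$

For $s>0$ put $v=z+s\xi$. In (4.2), use the competitor equal to $z+s\xi_j$ on $U_j$ and to $v$ elsewhere. By (4.1) and (2.4),
$$\langle Bv,v\rangle\le\sum_j\int\chi_j|\nabla z+s\nabla\xi_j|^2+Cs^2/\rho .$$
Insert this in $\langle y,\phi\rangle\ge2\langle\phi,v\rangle-\langle(I+B)v,v\rangle$, and use $\phi=z+Az$. We obtain
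$$\langle y-z,\phi\rangle\ge2s\sum_j\int\xi_j\nabla\chi_j\cdot\nabla z-Cs^2(1+1/\rho).$$
Let $O_1$ be the set where $x_1$ lies within $\delta/2$ of an interior node. Then $\sum_j\xi_j\nabla\chi_j=(h/\delta)\mathbf 1_{O_1}\zeta e_1$. The sum of integrals above is therefore a fixed positive multiple of
$$\frac h\delta\sum_{n=1}^{N-1}\int_{nh-\delta/2}^{nh+\delta/2}\sin^2(\pi x)\cos^2(2\pi x)\,dx .$$
As $N\to\infty$, this converges to a positive number, uniformly in $\delta$. For fixed $N$ it extends to a positive continuous function of $\delta\in[0,h]$. Indeed, at $\delta=0$ the term $n=1$ is positive unless $N=4$, and then the term $n=2$ is positive. The expression is thus bounded below uniformly. Optimizing in $s$ gives
$$\|y-z\|\ge c\min\{1,\rho\}.\tag{4.6}$$
If $w_\varepsilon\to u$, then (4.4) and dominated convergence give $y-z\to0$. This proves the second assertion.

*Step 2: the variance.* Write $\|v\|_{-1}=\|A^{-1/2}v\|$. By (4.3), (4.4), Lemma 4.1 and Jensen's inequality,
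$$\mathcal V\ge c\,\varepsilon\max_j\|(B_j-B)y\|_{-1}^2 .\tag{4.7}$$
On $H_0^1$, the forms $A_j-B_j$ and $B_j$ lie between $0$ and $mA$. The Cauchy–Schwarz inequality for these forms, with (4.1) and Lemma 4.1, gives
$$\|(A_j-B_j)z\|_{-1}^2\le m\langle(A_j-B_j)z,z\rangle\le m\varepsilon\|A_jz\|^2\le C\rho .$$
Using also $B_j\le mB$, $B\le A$ and (4.5), we get
$$\|B_j(y-z)\|_{-1}^2\le m^2\langle(I+B)(y-z),y-z\rangle\le m^2\langle\phi,y-z\rangle\le C\rho .$$
Thus $(B_j-B)y$ differs from $(A_j-A)z$ by $O(\sqrt\rho)$ in $\|\cdot\|_{-1}$.

The average of $(A_j-A)z$ over the batches with even first index is
$$-\operatorname{div}(\sigma(x_1)\nabla z),\qquad\sigma=2\sum_{n\text{ even}}\vartheta_n-1.$$
We have $|\sigma|\le1$, and $\sigma=1$ on $[0,h/2]$. The mean of $\sigma^2$ over each grid interval is at least $1/3$, and the primitive $\Theta(x)=\int_0^x\sigma$ is $O(h)$. The function $v=\Theta(x_1)\zeta$ is bounded in $H_0^1$, and
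$$\int\sigma\nabla z\cdot\nabla v\ge\frac13\int\zeta\,\partial_1z-Ch .$$
The right side exceeds a positive constant when $h\le h_0$, for a suitable $h_0$. When $h>h_0$, use instead a fixed $v\in C_c^\infty(\Omega\cap\{x_1<h_0/2\})$ with $\langle Az,v\rangle\ne0$. In both cases $\max_j\|(A_j-A)z\|_{-1}\ge c$. By (4.7), there is $\rho_0>0$ such that $\mathcal V\ge c\varepsilon$ whenever $\rho\le\rho_0$.

*Step 3.* By (4.5) and (4.6), $\mathcal B\ge c\min\{1,\rho^2\}-C\varepsilon^2$. If $\rho\le\rho_0$, add the estimate $\mathcal V\ge c\varepsilon$. If $\rho>\rho_0$, the bias alone is bounded below by a positive constant for small $\varepsilon$. Choosing $\varepsilon_0$ small completes the proof. ∎

## References

1. A. Arrarás and L. Portero, *Improved accuracy for time-splitting methods for the numerical solution of parabolic equations*, arXiv:1608.08975.
2. J.-L. Auriault and H. I. Ene, *Macroscopic modelling of heat transfer in composites with interfacial thermal barrier*, Int. J. Heat Mass Transfer 37 (1994).
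3. Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, thesis, Orsay, 1972.
4. J. H. Bramble, A. H. Schatz, V. Thomée and L. B. Wahlbin, *Some convergence estimates for semidiscrete Galerkin type approximations for parabolic equations*, SIAM J. Numer. Anal. 14 (1977).
5. H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
6. A. Domínguez Corella and M. Hernández, *Mini-batch descent in semiflows*, arXiv:2407.07556.
7. E. C. Du Fort and S. P. Frankel, *Stability conditions in the numerical treatment of parabolic differential equations*, Math. Tables Aids Comput. 7 (1953).
8. M. Eisenmann and E. Hansen, *Convergence analysis of domain decomposition based time integrators for degenerate parabolic equations*, arXiv:1708.01479.
9. M. Eisenmann and T. Stillfjord, *A randomized operator splitting scheme inspired by stochastic optimization methods*, arXiv:2210.05375.
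10. E. Hansen and E. Henningsson, *Additive domain decomposition operator splittings – convergence analyses in a dissipative framework*, arXiv:1512.05941.
11. M. Hernández, *Random domain decomposition for parabolic PDEs on graphs*, arXiv:2508.21557.
12. D. Huang, J. Niles-Weed, J. A. Tropp and R. Ward, *Matrix concentration for products*, arXiv:2003.05437.
13. T. P. Mathew, P. L. Polyakov, G. Russo and J. Wang, *Domain decomposition operator splittings for the solution of parabolic equations*, SIAM J. Sci. Comput. 19 (1998).
14. T. Ichinose, Hideo Tamura, Hiroshi Tamura and V. A. Zagrebnov, *Note on the paper "The norm convergence of the Trotter–Kato product formula with error bound" by Ichinose and Tamura*, Comm. Math. Phys. 221 (2001).
15. E. Sanchez-Palencia, *Problèmes de perturbations liés aux phénomènes de conduction à travers des couches minces de grande résistivité*, J. Math. Pures Appl. 53 (1974).
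16. P. N. Vabishchevich, *Two-component domain decomposition scheme with overlapping subdomains for parabolic equations*, arXiv:1705.03434.
17. P. N. Vabishchevich and P. Zakharov, *Domain decomposition methods with overlapping subdomains for time-dependent problems*, arXiv:1401.0798.
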